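\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\dd{\mathrm{d}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Var}{Var}

\title{Stam's Convolution Inequality for the Discrete Fisher Information and for R\'{e}nyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The reciprocal of the Fisher information is superadditive for sums of independent continuous random variables. This is false for the discrete Fisher information $I(X)=4\sum_{i\in\mathbb{Z}}(\sqrt{p(i+1)}-\sqrt{p(i)})^2$. We prove that the corrected reciprocal $\frac1I+\frac1{16-I}-\frac14$ is superadditive for all independent integer-valued random variables. More generally, for the R\'{e}nyi divergence $D_\alpha$, the quantity $1/(e^{D_\alpha(X+1\|X)}-1)$ is superadditive if and only if $\frac12\le\alpha\le2$. The two endpoints are the above inequality and Kagan's inequality. We also prove the subset-sum versions, and a monotone central limit theorem in discrete Fisher information for every integer-valued distribution of span one.
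\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be independent real random variables with finite Fisher information $I_c$. Stam's convolution inequality \cite{stam,blachman} is
\begin{align}
\label{eq_stam}
\frac{1}{I_c(X+Y)}\geq \frac{1}{I_c(X)}+\frac{1}{I_c(Y)}.
\end{align}
Artstein, Ball, Barthe and Naor \cite{abbn} and Madiman and Barron \cite{mb} extended it to sums over overlapping subsets. These inequalities give the monotonicity in the central limit theorem for the Fisher information \cite{jb}.

On the integers, Kagan \cite{kagan} proved (\ref{eq_stam}) for the quantity
\begin{align}
\label{eq_kagan}
\chi^2(X+1\|X)=\sum_i\frac{(p(i-1)-p(i))^2}{p(i)},
\end{align}
where $p$ is the probability mass function (pmf) of $X$. Related results are in \cite{papa,khj} and, for finite groups, in \cite{gii,gi}. The quantity (\ref{eq_kagan}) is infinite for every finitely supported pmf.

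Following S\'{a}nchez-Moreno, Y\'{a}\~{n}ez and Dehesa \cite{syd}, Nishiyama \cite{nishiyama} studied the discrete Fisher information (DFI)
\begin{align}
\label{eq_Id}
I_d(p)=4\sum_{i=0}^\infty\bigl(\sqrt{p(i+1)}-\sqrt{p(i)}\bigr)^2,
\end{align}
which is always finite. He bounded the variance, the maximum of the pmf and the entropy power of a single random variable in terms of it. We ask how the DFI behaves when independent random variables are added.

There are two obstacles. The DFI is bounded, so (\ref{eq_stam}) already fails for constants. Also, the usual proof of (\ref{eq_stam}) divides a shift of $X+Y$ between $X$ and $Y$ \cite{zamir}, and a unit shift of the integers cannot be divided. The recent Blachman--Stam inequality of Merz and Zacher \cite{mz} for a nonlocal Fisher information likewise involves rescaled densities on $\mathbb{R}^d$.

In this note, we take the sum in (\ref{eq_Id}) over all integers and show that an explicit bounded correction of the reciprocal restores (\ref{eq_stam}), with no assumption on the pmfs. This inequality and Kagan's are the endpoints of a family indexed by the R\'{e}nyi order, and the family contains a Stam inequality for the relative entropy. We determine the exact range of orders. To our knowledge, every order in this range except $\alpha=2$ is new. We then identify the limit along i.i.d. sums. This compares a lattice sum with its own shift, whereas the limit theorems in \cite{gk,fl} concern the distance to a Gaussian.

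\section{Definition}
\subsection{Discrete Fisher information (DFI)}
For an integer-valued random variable $X$ with pmf $p$, let
\begin{align}
I(X)\eqdef4\sum_{i\in\mathbb{Z}}\bigl(\sqrt{p(i+1)}-\sqrt{p(i)}\bigr)^2=8(1-\rho),\qquad
\rho\eqdef\sum_{i\in\mathbb{Z}}\sqrt{p(i)p(i+1)}. \nonumber
\end{align}
We have $0<I(X)\le8$. If $X\ge0$, then $I(X)=I_d(p)+4p(0)$. Section \ref{sec_geo} shows why the boundary term $4p(0)$ has to be included.

\subsection{Corrected reciprocal}
We define
\begin{align}
V(X)\eqdef\frac{1}{I(X)}+\frac{1}{16-I(X)}-\frac14=\frac{\rho^2}{4(1-\rho^2)}. \nonumber
\end{align}
It is a decreasing function of $I(X)$, and $\frac18\le\frac1{I(X)}-V(X)<\frac3{16}$. The Hellinger bound of \cite[Theorem 1]{nishiyama2} gives the Cram\'{e}r--Rao inequality $V(X)\le\Var X$.

\subsection{R\'{e}nyi divergence of a shift}
Let $P,Q$ be probability measures with densities $p,q$ with respect to $\mu=P+Q$, and let $L\eqdef q/p$. The R\'{e}nyi divergence \cite{veh} of order $\alpha\in(0,\infty)$ is
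\begin{align}
D_\alpha(P\|Q)\eqdef\frac{1}{\alpha-1}\log E_P[L^{1-\alpha}]\quad(\alpha\neq1),\qquad D_1(P\|Q)\eqdef-E_P[\log L]. \nonumber
\end{align}
Let $G$ be a countable abelian group or $\mathbb{R}^d$, and fix $\theta\in G$. For a $G$-valued random variable $X$, we define
\begin{align}
J_\alpha(X)\eqdef\frac{1}{\exp D_\alpha(X+\theta\|X)-1}\in[0,\infty]. \nonumber
\end{align}
For integer-valued random variables we take $G=\mathbb{Z}$ and $\theta=1$. Then
\begin{align}
\label{eq_ends}
J_{1/2}(X)=4V(X),\qquad J_2(X)=\frac1{\chi^2(X+1\|X)}.
\end{align}

\subsection{Fractional packing}
A fractional packing is a family of numbers $\beta_A\ge0$, indexed by the nonempty subsets $A\subset\{1,\dots,n\}$, such that $\sum_{A\ni i}\beta_A\le1$ for every $i$. We write $S_A\eqdef\sum_{i\in A}X_i$ and $S_n\eqdef X_1+\dots+X_n$.

\section{Main Results}
\subsection{Convolution inequalities}
\begin{theorem} (Convolution inequality for the DFI)
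\label{th_dfi}
Let $X$ and $Y$ be independent integer-valued random variables.

Then,
\begin{align}
\label{eq_main}
V(X+Y)\geq V(X)+V(Y).
\end{align}
The right side cannot be multiplied by any constant greater than $1$, even for identically distributed $X$ and $Y$.
\end{theorem}

\begin{theorem} (Convolution inequality for R\'{e}nyi divergences)
\label{th_renyi}
Let $\frac12\le\alpha\le2$, let $X_1,\dots,X_n$ be independent $G$-valued random variables, and let $\beta$ be a fractional packing.

Then,
\begin{align}
\label{eq_renyi}
J_\alpha(S_n)\geq\sum_A\beta_AJ_\alpha(S_A).
\end{align}
For every $\alpha\in(0,\frac12)\cup(2,\infty)$, there are i.i.d. integer-valued $X,Y$ with $J_\alpha(X+Y)<J_\alpha(X)+J_\alpha(Y)$.
\end{theorem}

When $\alpha=1$, we obtain the following inequality for the relative entropy:
\begin{align}
\frac{1}{e^{D_1(X+Y+\theta\|X+Y)}-1}\geq\frac{1}{e^{D_1(X+\theta\|X)}-1}+\frac{1}{e^{D_1(Y+\theta\|Y)}-1}. \nonumber
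\end{align}
When $G=\mathbb{R}$ and $I_c(X)<\infty$, we have $\theta^2J_{1/2}(X)/4\to1/I_c(X)$ as $\theta\to0$. Hence (\ref{eq_stam}) and the Fisher information inequalities of \cite{abbn,mb} are limiting cases of (\ref{eq_renyi}).

\begin{theorem} (Monotone central limit theorem)
\label{th_clt}
Let $X_1,X_2,\dots$ be i.i.d. integer-valued random variables with variance $\sigma^2\in(0,\infty]$, and let $\frac12\le\alpha\le2$.

Then, $J_\alpha(S_n)/n$ is nondecreasing in $n$. If $\alpha<2$ and $D_\alpha(S_m+1\|S_m)<\infty$ for some $m$, then
\begin{align}
\label{eq_clt}
\lim_{n\to\infty}\frac{J_\alpha(S_n)}{n}=\frac{2\sigma^2}{\alpha}.
\end{align}
In particular, if $X_1$ has span one, that is, the differences of its support points generate $\mathbb{Z}$, then
\begin{align}
\label{eq_clt_dfi}
\frac{V(S_n)}{n}\uparrow\sigma^2,\qquad nI(S_n)\to\frac1{\sigma^2}.
\end{align}
\end{theorem}

Thus the Cram\'{e}r--Rao inequality is asymptotically attained by every i.i.d. sum with span one and finite variance. If the span is larger than one, then $V(S_n)=0$ for all $n$.

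\begin{prop} (Inequalities for the DFI and the maximum of pmf of a sum)
\label{prop_sum}
Let $X_1,\dots,X_n$ be independent integer-valued random variables, and let $p$ be the pmf of $S_n$.

Then,
\begin{align}
\label{eq_plain}
\frac1{I(S_n)}&\geq\sum_{i=1}^n\frac1{I(X_i)}-\frac{3(n-1)}{16},\\
\label{eq_max}
\|p\|_\infty&\le d_{\mathrm{TV}}(S_n+1,S_n)\le\Bigl(1+4\sum_{i=1}^nV(X_i)\Bigr)^{-1/2},
\end{align}
where $d_{\mathrm{TV}}$ denotes the total variation distance.
\end{prop}

\subsection{Proofs of main results}
We express $J_\alpha$ through a concave function $\kappa$ on $(0,1)$ which is superadditive under convolution. The main step is to show that multiplying $\kappa$ by $c\ge1$ multiplies $J_\alpha$ by at least $c$.

The first two lemmas use known ideas. Lemma \ref{lem_rep} combines the Hammersley--Chapman--Robbins bound \cite{cr} for mixtures with a standard integral representation; see \cite{lr} and, for $\alpha=1$, \cite{ns}. Lemma \ref{lem_add} is the variance drop argument of \cite{hoeffding,abbn,mb}. Lemmas \ref{lem_affine} and \ref{lem_scale} contain the new part. Two-point pairs are also extremal in the moment problem of \cite{nishiyama3}, whose result we do not use.

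Fix $\frac12\le\alpha<2$ and put $r\eqdef1-\alpha\in(-1,\frac12]$. For $x\ge0$ and $0<t<1$, let
\begin{align}
g(x)\eqdef\int_x^1y^{r-1}\dd y,\qquad \tau(t)\eqdef t(1-t),\qquad w(t)\eqdef\frac{t^r(1-t)^{1-r}}{\Gamma(1+r)\Gamma(1-r)}. \nonumber
\end{align}
The function $g$ is strictly decreasing, with $g(1)=0$ and $g(0)\in(0,\infty]$. The definition of $D_\alpha$ is equivalent to
\begin{align}
\label{eq_gM}
g\bigl(e^{-D_\alpha(P\|Q)}\bigr)=E_P[g(L)].
\end{align}
We substitute $s=t/(1-t)$ and use $\int_0^\infty s^r(s+y)^{-2}\dd s=\Gamma(1+r)\Gamma(1-r)y^{r-1}$. For all $x\ge0$, this gives
\begin{align}
\label{eq_scalar}
\int_0^1\frac{1-x}{t+(1-t)x}\,\frac{w(t)}{1-t}\dd t=\frac1{\Gamma(1+r)\Gamma(1-r)}\int_0^\infty\Bigl(\frac1{s+x}-\frac1{s+1}\Bigr)s^r\dd s=g(x).
\end{align}
For a measurable function $\kappa:(0,1)\to[0,\infty)$, let
\begin{align}
T(\kappa)\eqdef\int_0^1\frac{w}{\tau+\kappa}\dd t. \nonumber
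\end{align}
The functional $T$ is convex and decreasing. By (\ref{eq_scalar}) with $x=0$, we have $0<T(\kappa)\le T(0)=g(0)$. Hence there is a unique $J[\kappa]\in[0,\infty)$ such that
\begin{align}
T(\kappa)=g\Bigl(\frac{J[\kappa]}{1+J[\kappa]}\Bigr), \nonumber
\end{align}
and $J[\kappa]$ is increasing in $\kappa$. If $J[\kappa]>0$, then $T(\kappa)<\infty$.

For $P\neq Q$, we call $f\in L^2(P+Q)$ admissible if $E_Pf-E_Qf=1$. We define the profile of $(P,Q)$ by
\begin{align}
\label{eq_profile}
\kappa(t)\eqdef\inf_{f\ \mathrm{admissible}}\bigl\{t\Var_Pf+(1-t)\Var_Qf\bigr\}.
\end{align}
It is nonnegative and concave. The profile of a random variable $X$ is that of the laws $P$ of $X+\theta$ and $Q$ of $X$.

\begin{lemma}
\label{lem_rep}
Let $\kappa$ be the profile of $(P,Q)$.
\begin{itemize}
\item[(a)] For each $t$, the infimum in (\ref{eq_profile}) is attained by a bounded function.
\item[(b)] For $c\ge1$, the function $(\tau+c\kappa)/(\tau+\kappa)$ is log-convex on $(0,1)$.
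\item[(c)] $J[\kappa]=1/(e^{D_\alpha(P\|Q)}-1)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_rep}}\\
Let $m_t=tp+(1-t)q$ and $\Delta(t)=\int(p-q)^2/m_t\,\dd\mu$. For admissible $f$, the variance under the density $m_t$ is
\begin{align}
\Var_{m_t}f=t\Var_Pf+(1-t)\Var_Qf+\tau(t). \nonumber
\end{align}
The Cauchy--Schwarz inequality gives $1\le\Delta(t)\Var_{m_t}f$, with equality for the bounded admissible function $f=(p-q)/(\Delta(t)m_t)$. This proves (a) and
\begin{align}
\label{eq_Delta}
\Delta=\frac1{\tau+\kappa}.
\end{align}

Dividing the identity $m_tm_{1-t}=\tau(t)(p-q)^2+pq$ by $m_t$ and integrating yields $\kappa/(\tau+\kappa)=1-\tau\Delta=\int pq/m_t\,\dd\mu$. Therefore
\begin{align}
\frac{\tau+c\kappa}{\tau+\kappa}=1+(c-1)\int\frac{pq}{m_t}\dd\mu. \nonumber
\end{align}
Each function $t\mapsto1/m_t$ is log-convex, and H\"{o}lder's inequality shows that mixtures preserve log-convexity. This proves (b).

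Since $p-m_t=(1-t)(p-q)$ and $\int(p-q)\dd\mu=0$, we have
\begin{align}
(1-t)\Delta(t)=\int\frac{p(p-q)}{m_t}\dd\mu=E_P\Bigl[\frac{1-L}{t+(1-t)L}\Bigr]. \nonumber
\end{align}
We multiply by $w(t)/(1-t)$ and integrate, applying Tonelli's theorem separately on $\{L\le1\}$ and $\{L>1\}$. The second part is finite because $|g(L)|\le L-1$ there. By (\ref{eq_scalar}) and (\ref{eq_Delta}), we get $T(\kappa)=E_P[g(L)]$. Now (c) follows from (\ref{eq_gM}).

\begin{lemma}
\label{lem_add}
Let $X_1,\dots,X_n$ be independent, and suppose that $S_n+\theta$ and $S_n$ have different laws. Then the profiles $\kappa$ of $S_n$ and $\kappa_A$ of $S_A$ are defined, and $\kappa\ge\sum_A\beta_A\kappa_A$ for every fractional packing $\beta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_add}}\\
A square-integrable function $U$ of $X_1,\dots,X_n$ has the orthogonal Hoeffding decomposition $U=\sum_BU_B$ over the subsets $B\subset\{1,\dots,n\}$, with $E[U\mid X_i,i\in A]=\sum_{B\subset A}U_B$ \cite{hoeffding}. Hence
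\begin{align}
\label{eq_drop}
\sum_A\beta_A\Var E[U\mid X_i,i\in A]=\sum_{B\neq\emptyset}E[U_B^2]\sum_{A\supset B}\beta_A\le\Var U.
\end{align}
Let $f$ be bounded and admissible for $S_n$, and put $f_A(x)=Ef(x+S_n-S_A)$. Then $f_A$ is admissible for $S_A$, so $\kappa_A$ is defined. The conditional expectations of $f(S_n+\theta)$ and $f(S_n)$ are $f_A(S_A+\theta)$ and $f_A(S_A)$ respectively. Applying (\ref{eq_drop}) to both, we obtain
\begin{align}
t\Var f(S_n+\theta)+(1-t)\Var f(S_n)\ge\sum_A\beta_A\kappa_A(t). \nonumber
\end{align}
Taking the infimum over $f$ proves the lemma.

\begin{lemma}
\label{lem_affine}
Let $\ell(t)=a(1-t)+bt$ with $a,b\ge0$. Then $J[c\ell]\ge cJ[\ell]$ for all $c\ge1$. If $a,b>0$, then $\ell$ is the profile of a pair on two points.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_affine}}\\
By monotone convergence, $J[\ell+\epsilon]\to J[\ell]$ as $\epsilon\downarrow0$, and likewise for $c\ell$. So we may assume $a,b>0$.

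First, we construct the pair. The polynomial $z^2-(1+\frac{1+a}b)z+\frac ab$ is positive at $0$ and equals $-1/b$ at $1$. Its roots $0<x<1<y$ satisfy
\begin{align}
xy=\frac ab,\qquad\gamma\eqdef(1-x)(y-1)=\frac1b. \nonumber
\end{align}
Put $u=(1-x)/(y-x)$, so that
\begin{align}
\label{eq_mean}
(1-u)x+uy=1,\qquad\gamma=u(1-u)(y-x)^2.
\end{align}
Let $P=(1-u,u)$ and $Q=((1-u)x,uy)$. An admissible $f$ is unique up to an additive constant. It has $\Var_Pf=u(1-u)/(uy-u)^2=b$ and $\Var_Qf=xyb=a$. Hence $\ell$ is the profile of $(P,Q)$. By Lemma \ref{lem_rep}(c) and (\ref{eq_gM}), we have $J[\ell]=M/(1-M)$, where
\begin{align}
\label{eq_M}
g(M)=(1-u)g(x)+ug(y).
\end{align}
Since $M$ is continuous in $r$, it is enough to treat $r\neq0$.

Next, we differentiate. Multiplying $\ell$ by $c$ keeps $xy$ fixed and divides $\gamma$ by $c$. We parametrize the curve $xy=\mathrm{const}$ by $\dot x=-x$ and $\dot y=y$. Then $\dot\gamma=y-x>0$, and we have to show that $\gamma M/(1-M)$ is nonincreasing. By logarithmic differentiation, this is the inequality
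\begin{align}
\label{eq_goal}
\frac{\gamma}{y-x}\bigl(-M^{r-1}\dot M\bigr)\ge M^r-M^{r+1}.
\end{align}
Put $\delta=g(x)-g(y)=(y^r-x^r)/r$. Differentiating (\ref{eq_mean}) and (\ref{eq_M}) yields
\begin{align}
(y-x)\dot u=(1-u)x-uy,\qquad-M^{r-1}\dot M=(1-u)x^r-uy^r-\delta\dot u. \nonumber
\end{align}
Thus the left side of (\ref{eq_goal}) is $B(u)$, where
\begin{align}
B(v)\eqdef v(1-v)\Bigl[(y-x)\bigl((1-v)x^r-vy^r\bigr)-\delta\bigl((1-v)x-vy\bigr)\Bigr]. \nonumber
\end{align}

Finally, we fix $x,y$ and let $v$ vary in $[0,1]$. Put $k=1+1/r$ and
\begin{align}
Z(v)\eqdef(1-v)x^r+vy^r,\qquad F(v)\eqdef Z(v)^k,\qquad C(v)\eqdef Z(v)\bigl((1-v)x+vy\bigr)-B(v). \nonumber
\end{align}
Since $Z(u)=M^r$, (\ref{eq_mean}) shows that (\ref{eq_goal}) is equivalent to $F(u)\ge C(u)$. The polynomial $C$ has degree at most three. Using $Z'=r\delta$, we find
\begin{align}
C(0)&=F(0)=x^{r+1},& C'(0)&=F'(0)=(r+1)\delta x, \nonumber\\
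C(1)&=F(1)=y^{r+1},& C'(1)&=F'(1)=(r+1)\delta y. \nonumber
\end{align}
Hence $C$ is the cubic Hermite interpolant of $F$ at $0$ and $1$. By the remainder formula, for some $\zeta\in(0,1)$,
\begin{align}
F(u)-C(u)=\frac{u^2(1-u)^2}{24}\,k(k-1)(k-2)(k-3)\,(r\delta)^4Z(\zeta)^{k-4}. \nonumber
\end{align}
We have $k\ge3$ for $0<r\le\frac12$, and $k<0$ for $-1<r<0$. In both cases the right side is nonnegative, which proves (\ref{eq_goal}).

\begin{lemma}
\label{lem_scale}
Let $\kappa$ be the profile of any pair $P\ne Q$. Then $J[c\kappa]\ge cJ[\kappa]$ for all $c\ge1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_scale}}\\
We may assume $J[\kappa]>0$, so that $T(c\kappa)\le T(\kappa)<\infty$. By Lemma \ref{lem_affine}, we may also assume that $\kappa$ is not affine. We will find an affine function $\ell\ge0$ with $J[c\ell]=J[c\kappa]$ and $J[\ell]\ge J[\kappa]$.

For $\ell(t)=a(1-t)+bt$, consider
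\begin{align}
\Psi(a,b)\eqdef\int_0^1\Bigl(\frac{c\ell}{\tau+c\kappa}-\log(\tau+c\ell)\Bigr)w\,\dd t,\qquad a,b\ge0. \nonumber
\end{align}
It is finite and continuous because $w/(\tau+c\kappa)$ and $w\log\tau$ are integrable. It tends to infinity as $a+b\to\infty$, since the first term grows linearly and the second only logarithmically. Fix a minimizer $(a,b)$ and put
\begin{align}
\xi\eqdef\frac1{\tau+c\kappa}-\frac1{\tau+c\ell}. \nonumber
\end{align}
By monotone convergence, the right partial derivatives of $\Psi$ at $(a,b)$ are $cN_0$ and $cN_1$, where
\begin{align}
N_0\eqdef\int_0^1(1-t)\xi w\,\dd t,\qquad N_1\eqdef\int_0^1t\,\xi w\,\dd t \nonumber
\end{align}
lie in $[-\infty,\infty)$. Minimality gives $N_0,N_1\ge0$; in particular, $\xi w$ is integrable. If $a>0$, then $(1-t)/(\tau+c\ell)$ is bounded, so $\Psi$ is differentiable in $a$ and $N_0=0$. Similarly, $b>0$ implies $N_1=0$.

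Since $\kappa$ is concave, the set $\{\xi<0\}=\{\kappa>\ell\}$ is an open interval $(t_1,t_2)$, possibly empty. We claim that it is nonempty and that $a,b>0$.
\begin{itemize}
\item Suppose $a=b=0$. Then $\xi\le0$, and $N_1\ge0$ forces $\kappa=0$, which is affine. Hence $a>0$ or $b>0$, and at least one of $N_0,N_1$ vanishes.
\item Suppose the interval is empty. Then $\xi\ge0$, and the vanishing of $N_0$ or $N_1$ forces $\kappa=\ell$, which is again affine.
\item Suppose $a=0<b$. Since $\kappa(t)/t$ is nonincreasing, we have $t_1=0$. Then $(t_2-t)\xi\le0$ on $(0,1)$, with strict inequality on $(0,t_2)$. This contradicts
\begin{align}
\int_0^1(t_2-t)\xi w\,\dd t=t_2N_0-(1-t_2)N_1=t_2N_0\ge0. \nonumber
\end{align}
The case $b=0<a$ is excluded by the same argument with $t$ and $1-t$ exchanged.
\end{itemize}
This proves the claim, and so $N_0=N_1=0$. Thus $\int\Lambda\xi w\,\dd t=0$ for every affine function $\Lambda$. Taking $\Lambda=1$ gives $T(c\kappa)=T(c\ell)$, that is, $J[c\kappa]=J[c\ell]$.

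Now we use the identity
\begin{align}
\frac1{\tau+\kappa}-\frac1{\tau+\ell}=\frac{W\xi}{c},\qquad W\eqdef\frac{\tau+c\kappa}{\tau+\kappa}\cdot\frac{\tau+c\ell}{\tau+\ell}. \nonumber
\end{align}
Both $\kappa$ and $\ell$ are profiles. By Lemma \ref{lem_rep}(b), $W$ is log-convex, and therefore convex. As $1\le W\le c^2$, it extends continuously to $[0,1]$. Let $\Lambda$ be the affine function which agrees with $W$ at $t_1$ and $t_2$. Then $W\le\Lambda$ on $(t_1,t_2)$, where $\xi<0$, and $W\ge\Lambda$ elsewhere, where $\xi\ge0$. It follows that
\begin{align}
T(\kappa)-T(\ell)=\frac1c\int_0^1(W-\Lambda)\xi w\,\dd t\ge0. \nonumber
\end{align}
Hence $J[\ell]\ge J[\kappa]$. Together with Lemma \ref{lem_affine}, this gives $J[c\kappa]=J[c\ell]\ge cJ[\ell]\ge cJ[\kappa]$.

\medskip
\noindent\textbf{Proof of Theorems \ref{th_dfi} and \ref{th_renyi}}\\
First, we prove (\ref{eq_renyi}) for $\frac12\le\alpha<2$. If $S_n+\theta$ and $S_n$ have the same law, the left side is infinite. Otherwise, let $\kappa$ and $\kappa_A$ be as in Lemma \ref{lem_add}. By Lemma \ref{lem_rep}(c), we have $J_\alpha(S_n)=J[\kappa]$ and $j_A\eqdef J_\alpha(S_A)=J[\kappa_A]<\infty$. Put $j=\sum_A\beta_Aj_A$.

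Lemma \ref{lem_add} with a single set gives $\kappa\ge\kappa_A$, and so $J[\kappa]\ge j_A$. This is enough if $j\le j_A$ for some $A$. Assume therefore that $j>j_A$ for all $A$. For the sets with $\beta_Aj_A>0$, put
\begin{align}
\lambda_A=\frac{\beta_Aj_A}{j},\qquad c_A=\frac{j}{j_A}>1. \nonumber
\end{align}
Then $\sum\lambda_A=1$, and Lemma \ref{lem_add} gives $\kappa\ge\sum\lambda_Ac_A\kappa_A$. By Lemma \ref{lem_scale}, $J[c_A\kappa_A]\ge j$. Since $T$ is decreasing and convex,
\begin{align}
T(\kappa)\le\sum\lambda_AT(c_A\kappa_A)\le g\Bigl(\frac j{1+j}\Bigr). \nonumber
\end{align}
Hence $J[\kappa]\ge j$.

For $\alpha>1$, $e^{D_\alpha}=(E_P[L^{1-\alpha}])^{1/(\alpha-1)}$ is nondecreasing in $\alpha$, and it is left-continuous by Fatou's lemma. Letting $\alpha\uparrow2$ gives (\ref{eq_renyi}) for $\alpha=2$. By (\ref{eq_ends}), the case $\alpha=\frac12$ gives (\ref{eq_main}).

Next, we prove the statements on optimality. Let $0<\alpha\le\frac12$, and let $X,Y$ be independent, each equal to $0$ with probability $\epsilon$ and to $1$ otherwise. As $\epsilon\downarrow0$, the sum $\sum_ip(i-1)^\alpha p(i)^{1-\alpha}$ is asymptotic to $\epsilon^\alpha$ for $X$, and to $(2\epsilon)^\alpha$ for $X+Y$. Therefore
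\begin{align}
\label{eq_bern}
\lim_{\epsilon\downarrow0}\frac{J_\alpha(X+Y)}{J_\alpha(X)}=2^{\alpha/(1-\alpha)}.
\end{align}
The limit is less than $2$ when $\alpha<\frac12$, so superadditivity fails. It equals $2$ when $\alpha=\frac12$, which completes the proof of Theorem \ref{th_dfi}.

Let $\alpha>2$, and let $\Pi_\lambda$ be Poisson with mean $\lambda$. Since $p(i)/p(i+1)=(i+1)/\lambda$, we have
\begin{align}
\label{eq_poisson}
J_\alpha(\Pi_\lambda)=\frac{\lambda}{\bigl(E[(\Pi_\lambda+1)^{\alpha-1}]\bigr)^{1/(\alpha-1)}-\lambda}.
\end{align}
The denominator is greater than $1$ by Jensen's inequality, and it tends to $1$ as $\lambda\downarrow0$. Superadditivity for i.i.d. pairs would give $1>J_\alpha(\Pi_1)\ge2^kJ_\alpha(\Pi_{2^{-k}})$ for all $k$. This is impossible, because the right side tends to $1$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th_clt}}\\
Take $\beta_A=1/(n-1)$ for $|A|=n-1$ and $\beta_A=0$ otherwise. Theorem \ref{th_renyi} shows that $J_\alpha(S_n)/n$ is nondecreasing. Let $\kappa_n$ be the profile of $S_n$. Lemma \ref{lem_add} shows in the same way that $\kappa_n/n$ increases to a limit $\kappa_\infty$.

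Assume now that $\alpha<2$ and $D_\alpha(S_m+1\|S_m)<\infty$. Let $\Sigma_j$ denote the support of $S_j$. Then $\Sigma_m$ contains two consecutive integers $y_0$ and $y_0+1$.

First, we prove that $\kappa_\infty(t)=\sigma^2$ for every $t\in(0,1)$. If $\sigma^2<\infty$, the admissible function $f(z)=z$ gives $\kappa_\infty\le\sigma^2$. For the reverse inequality, we fix $t$ and may assume $\kappa_\infty(t)<\infty$. Let $f$, depending on $n$, be a bounded minimizer for $\kappa_n(t)$ with $Ef(S_n)=0$. For $\varepsilon\in\{0,1\}$, we have
\begin{align}
Ef(S_n+\varepsilon)=\varepsilon,\qquad\Var f(S_n+\varepsilon)=O(n). \nonumber
\end{align}
For fixed $j,k\ge1$, put $f_j(z)=Ef(z+S_{n-j})$ and
\begin{align}
R^{j,k}_\varepsilon(y,z)\eqdef f_{j+k}(y+z+\varepsilon)-f_j(y+\varepsilon)-f_k(z+\varepsilon)+\varepsilon. \nonumber
\end{align}
Among the $n$ summands, choose $N=\lfloor n/(j+k)\rfloor$ blocks of size $j$ and $N$ blocks of size $k$, all disjoint. Denote their sums by $Y_1,\dots,Y_N$ and $Z_1,\dots,Z_N$. The $N^2$ variables $R^{j,k}_\varepsilon(Y_a,Z_b)$ are distinct second-order terms in the Hoeffding decomposition of $f(S_n+\varepsilon)$ with respect to the blocks. Hence $N^2E[R^{j,k}_\varepsilon(Y_1,Z_1)^2]=O(n)$, and as $n\to\infty$,
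\begin{align}
\label{eq_R}
R^{j,k}_\varepsilon(y,z)\to0\qquad\text{for all }y\in\Sigma_j,\ z\in\Sigma_k.
\end{align}
In particular, for every $k$ and every $z\in\Sigma_k$,
\begin{align}
\label{eq_slope}
f_k(z+1)-f_k(z)-1=R^{m,k}_0(y_0+1,z)-R^{m,k}_1(y_0,z)\to0.
\end{align}
Let $x<x'$ be points of $\Sigma_1$, and put $d=x'-x$, $k=dm$ and $z=dy_0$. Then $z,z+1,\dots,z+d\in\Sigma_k$. By (\ref{eq_R}) and (\ref{eq_slope}),
\begin{align}
f_1(x')-f_1(x)=f_k(z+d)-f_k(z)+R^{1,k}_0(x,z+d)-R^{1,k}_0(x',z)\to x'-x. \nonumber
\end{align}
Using (\ref{eq_slope}) with $k=1$, we also get $f_1(x'+1)-f_1(x+1)\to x'-x$. Now (\ref{eq_drop}) for singletons and Fatou's lemma give
\begin{align}
\liminf_{n\to\infty}\frac{\Var f(S_n+\varepsilon)}{n}\ge\liminf_{n\to\infty}\frac12E\bigl[(f_1(X_1+\varepsilon)-f_1(X_2+\varepsilon))^2\bigr]\ge\frac12E[(X_1-X_2)^2]=\sigma^2. \nonumber
\end{align}
Hence $\kappa_\infty(t)\ge\sigma^2$.

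Next, we integrate over $t$. Since $J[\kappa_m]>0$, we have $T(\kappa_m)<\infty$, and $\kappa_m$ is not identically zero. Concavity gives $\kappa_m(\frac12)>0$ and $\kappa_m\ge2\kappa_m(\frac12)\tau$. So $w/\kappa_m$ is at most a constant multiple of $w/(\tau+\kappa_m)$, and it is integrable. For $n\ge m$, we have $nw/(\tau+\kappa_n)\le mw/\kappa_m$. By dominated convergence,
\begin{align}
nT(\kappa_n)=\int_0^1\frac{w}{\tau/n+\kappa_n/n}\dd t\to\frac1{\sigma^2}\int_0^1w\,\dd t=\frac{\alpha}{2\sigma^2}. \nonumber
\end{align}
Since $g(J/(1+J))\sim1/J$ as $J\to\infty$, we obtain (\ref{eq_clt}).

If $X_1$ has span one, we can write $1=\sum_{i=1}^m(x_i-x_i')$ with $x_i,x_i'\in\Sigma_1$. Then $\Sigma_m$ contains two consecutive integers, so $D_{1/2}(S_m+1\|S_m)<\infty$. Now (\ref{eq_clt_dfi}) follows from (\ref{eq_ends}) and the boundedness of $1/I-V$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop_sum}}\\
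We have $1/I=V+\eta(I)$, where $\eta(I)=\frac14-\frac1{16-I}$ is decreasing and less than $\frac3{16}$. Theorem \ref{th_dfi} gives $V(S_n)\ge\sum_iV(X_i)$. In particular, $I(S_n)\le I(X_1)$, and so $\eta(I(S_n))\ge\eta(I(X_1))$. Adding these inequalities and bounding the other $n-1$ values of $\eta$ by $\frac3{16}$ yields (\ref{eq_plain}).

The first inequality in (\ref{eq_max}) follows from $p(i)=\Pr(S_n\le i)-\Pr(S_n+1\le i)$. By the Cauchy--Schwarz inequality,
\begin{align}
d_{\mathrm{TV}}(S_n+1,S_n)=\frac12\sum_i|p(i+1)-p(i)|\le\frac12\sqrt{(2-2\rho)(2+2\rho)}=\bigl(1+4V(S_n)\bigr)^{-1/2}. \nonumber
\end{align}
Theorem \ref{th_dfi} now gives the second.

\section{Examples}
\subsection{Discrete uniform distribution}
\begin{itemize}
\item pmf: $p(i)=1/N$ on $N$ consecutive integers.
\item DFI: $I(X)=8/N$ and $V(X)=\frac{(N-1)^2}{4(2N-1)}$.
\item $J_\alpha(X)=0$ for $\alpha\ge1$. Kagan's inequality gives no information on sums of such variables, whereas Theorem \ref{th_dfi} applies.
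\end{itemize}

\subsection{Bernoulli and binomial distributions}
\begin{itemize}
\item For success probability $\frac12$, the values of $4V(S_n)/n$ for $n=1,\dots,5$ are approximately $0.333$, $0.500$, $0.627$, $0.725$ and $0.798$. By Theorem \ref{th_clt}, they increase to $1$.
\item For the variables in (\ref{eq_bern}), the quantity $\frac1I-\frac18=\frac{\rho}{8(1-\rho)}$ grows only by a factor tending to $\sqrt2$ when $X$ is replaced by $X+Y$. Hence subtracting the value of $1/I$ at a point mass does not restore (\ref{eq_stam}).
\end{itemize}

\subsection{Geometric distribution}
\label{sec_geo}
\begin{itemize}
\item pmf: $p(i)=s(1-s)^i$ for $i\ge0$, with $0<s<1$.
\item DFI: $I(X)=8(1-\sqrt{1-s})$, and $J_\alpha(X)=(1-s)/s$ for every $\alpha$.
\item Without the boundary term, $I_d(p)\sim s^2$ as $s\downarrow0$. Since $(p*p)(i)=(i+1)s^2(1-s)^i$, Fatou's lemma gives
\begin{align}
\liminf_{s\downarrow0}\frac{I_d(p*p)}{I_d(p)}\ge4\sum_{i=0}^\infty\bigl(\sqrt{i+2}-\sqrt{i+1}\bigr)^2=\infty. \nonumber
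\end{align}
Thus convolution can increase the one-sided quantity $I_d$ by an arbitrarily large factor.
\end{itemize}

\subsection{Poisson distribution}
\begin{itemize}
\item $J_\alpha(\Pi_\lambda)$ is given by (\ref{eq_poisson}) for $\alpha\neq1$.
\item $J_2(\Pi_\lambda)=\lambda$, which is the equality case in \cite{kagan}.
\item For $\frac12\le\alpha<2$, Theorem \ref{th_clt} gives $J_\alpha(\Pi_n)/n\uparrow2/\alpha$.
\end{itemize}

\section{Conclusion}
We have proved a convolution inequality for the DFI of arbitrary independent integer-valued random variables. It belongs to a family of inequalities for the R\'{e}nyi divergence of a shift, which holds exactly for $\frac12\le\alpha\le2$. For i.i.d. sums of span one, $V(S_n)/n$ increases to the variance.

By (\ref{eq_bern}) and Theorem \ref{th_clt}, the inequality (\ref{eq_main}) is asymptotically tight both for small and for large values of $V$. We do not know the infimum of $V(X+Y)$ for prescribed positive values of $V(X)$ and $V(Y)$.

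\end{document}
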